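# Forest and stable set inequalities describe the clique-connecting forest polytope up to a factor 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forest of a graph is *clique-connecting* when the vertex set of each of its trees is a clique. The polytope of these forests satisfies the forest inequalities and, around each vertex, the inequalities of a stable set polytope. We prove that these two families describe it within a factor 3, and that the factor cannot be lowered below $(2\mathrm e-1)/(\mathrm e-1)>2.58$. More generally, if the stable set polytopes are relaxed by a factor $k\ge1$, then the worst-case factor lies between $k+3/2$ and $k+2$, and it is $k+3/2+\Theta(1/k)$ as $k\to\infty$. This determines the integrality gap of Cornaz's formulation within an additive 2 for every graph. It also gives a 3-approximation for the maximum weight problem in perfect graphs.

**Keywords.** Graph, polytope, integrality gap, approximation.

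**Mathematics Subject Classification.** 90C27, 90C57, 68W25.

## 1. Introduction

Throughout, $G=(V,E)$ is a finite simple graph with at least one edge. We write $E(U)$ for the set of edges inside $U\subseteq V$, $\delta(u)$ for the set of edges at $u$, and $N(u)$ for the set of neighbours of $u$. We also write $x(A)=\sum_{a\in A}x_a$, $wx=\sum_e w_ex_e$ and $t^+=\max\{t,0\}$. By a theorem of Edmonds [5], the convex hull of the forests of $G$ is given by

$$x_e\ge 0\qquad\text{for } e\in E,\tag{1}$$

$$x(E(U))\le |U|-1\qquad\text{for nonempty } U\subseteq V.\tag{2}$$

A forest is *clique-connecting* when the vertex set of each of its trees is a clique. We denote by $P(G)$ the convex hull of the characteristic vectors of these forests. Maximizing $x(E)$ over $P(G)$ amounts to colouring the complement of $G$. Cornaz [4] showed that the vertices of $P(G)$ are the integer solutions of (1)–(2) and

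$$x(E(U))\le |U|-2\qquad\text{for each } U\subseteq V\text{ that is not a clique.}\tag{3}$$

Stable sets appear when one looks at a single vertex $u$. Let $H_u$ be the complement of the subgraph induced by $N(u)$, and identify $v\in N(u)$ with the edge $uv$. Let $S_u\subseteq\mathbb R^{\delta(u)}$ be the *stable set polytope* of $H_u$, that is, the convex hull of the cliques of $G$ contained in $N(u)$, including the empty one. If $x^u$ denotes the restriction of $x$ to $\delta(u)$, then every $x\in P(G)$ satisfies

$$x^u\in S_u\qquad\text{for } u\in V.\tag{4}$$

It is proved in [4] that the nontrivial facets of $S_u$ which satisfy a nondegeneracy condition give facets of $P(G)$, and further facets are studied there.

We ask how much all the further facets can add: *do (1), (2) and (4) describe $P(G)$ up to a factor independent of $G$?* Both families are needed. A large star shows that (1)–(2) do not suffice, and a large complete graph shows that (4) does not. Together they are still not exact, as the vector with all entries $1/2$ on a 5-cycle shows.

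In practice $S_u$ must itself be relaxed. So, for real $k\ge1$, let
$$Q_k(G)=\{x\in\mathbb R^E:\ x\text{ satisfies (1)–(2), and } x^u\in kS_u\text{ for all }u\in V\},$$
and let $\gamma(k)$ be the least $t$ such that $Q_k(G)\subseteq tP(G)$ for every graph $G$. The question is whether $\gamma(1)$ is finite.

We know of no earlier bound of this kind. Without conditions at the vertices, a forest splits into two star forests, which gives a 2-approximation for the weighted star forest problem [14]. Constant factors are known for forests with degree bounds [15] and for properly coloured forests [2]. There the condition at a vertex is a matroid, whereas $H_u$ is an arbitrary graph. The closest work is that of Amano [1], who allows an arbitrary independence system at each vertex and imposes no forest condition. From local $k$-approximations he obtains the ratio $k+2d-2$ for the cardinality problem in $d$-degenerate graphs. Our bounds are polyhedral, allow weights, and do not depend on the density of $G$.

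In this paper we prove that, for every $k\ge1$,
$$k+\frac32\;<\;1+\frac1{1-\exp(-1/k)}\;\le\;\gamma(k)\;\le\;k+2 .$$
In particular $2.58<\gamma(1)\le3$. The upper bound is proved in Section 2 by a greedy rounding guided by vertex prices. It determines the integrality gap of (1)–(3) within an additive 2 for every graph. It also shows that, for nonnegative weights, the maximum weight clique-connecting forest problem can be approximated almost as well as the maximum weight clique problem.

Section 3 gives the lower bound and two situations in which it is sharp. It is exact for the vectors that admit a suitable vertex ordering. For arbitrary vectors it is exact up to $O(1/k)$, so that $\gamma(k)-k\to3/2$. We do not determine the exact value of $\gamma(1)$.

Several ingredients have known counterparts. Prices defined by a system of equations were used by Gravin and Wang [11] for online matching, and the union bound on the two ends of an edge appears in [6]. Independent sampling of one configuration per vertex is the method of [9], and the selection step in Theorem 3.3 follows the fair contention resolution of Feige and Vondrák [8]. One level of our lower bound is a sparse version of Feige's partition systems [7].

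## 2. Rounding and approximation

Every subset of a clique-connecting forest is clique-connecting. Hence a vector $x\ge0$ lies in $tP(G)$ if and only if, for every $w\in\mathbb R_+^E$, some clique-connecting forest $F$ satisfies $wx\le t\,w(F)$. The *integrality gap* of a set $R$ with $P(G)\subseteq R\subseteq\mathbb R_+^E$ is the least $t$ such that $R\subseteq tP(G)$.

Given weights $w\in\mathbb R_+^E$ and *prices* $p\in\mathbb R_+^V$, the *surplus* of an edge $uv$ is
$$r_{uv}=\bigl(w_{uv}-\min\{p_u,p_v\}\bigr)^+ .$$
The forest inequalities enter the upper bounds through the following lemma.

**Lemma 2.1.** *If $x$ satisfies (1)–(2), then*
$$\sum_{uv\in E}x_{uv}\min\{p_u,p_v\}\le p(V)\qquad\text{and}\qquad wx\le rx+p(V).$$

*Proof.* Let $U_t=\{v:p_v>t\}$. The sum equals $\int_0^\infty x(E(U_t))\,dt\le\int_0^\infty|U_t|\,dt=p(V)$. The second inequality follows because $w_{uv}\le r_{uv}+\min\{p_u,p_v\}$. □

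Next we choose the prices so that each vertex can pay for all the fractional surplus around it.

**Lemma 2.2.** *For $x,w\in\mathbb R_+^E$ and $k\ge1$, there are prices such that*
$$k\,p_v=\sum_{e\in\delta(v)}x_er_e\qquad\text{for } v\in V.\tag{5}$$
*For rational data they can be found in polynomial time.*

*Proof.* We price the vertices one at a time. Let $T$ be the set of vertices already priced. For $v\notin T$, let $t_v\ge0$ be the solution of
$$kt=\sum_{u\in N(v)\cap T}x_{uv}(w_{uv}-p_u)^+ +\sum_{u\in N(v)\setminus T}x_{uv}(w_{uv}-t)^+ .$$
It exists and is unique, because the right side is continuous, nonnegative and nonincreasing in $t$. Choose $v\notin T$ with $t_v$ minimum, set $p_v=t_v$, and add $v$ to $T$.

In the equation of an unpriced neighbour $z$ of $v$, this replaces $(w_{vz}-t)^+$ by $(w_{vz}-p_v)^+$. At $t=t_z\ge p_v$ the new term is at least the old one, so $t_z$ does not decrease. The prices are therefore assigned in nondecreasing order, and the equation that defined $p_v$ is (5).

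Each $t_v$ is found by sorting the breakpoints of a piecewise linear function. It has polynomial size, since together with the earlier prices it solves a triangular linear system whose coefficients have polynomial size. □

We can now prove the main upper bound.

**Theorem 2.3.** *For every graph $G$ and every $k\ge1$, we have $Q_k(G)\subseteq(k+2)P(G)$. In particular,*
$$P(G)\subseteq Q_1(G)\subseteq3P(G).$$

*Proof.* Let $x\in Q_k(G)$ and $w\in\mathbb R^E_+$, and take the prices of Lemma 2.2. Order the vertices by nonincreasing price. Start with $F=\emptyset$ and no vertex marked, and scan the vertices in this order.

A marked vertex is skipped. At an unmarked vertex $u$, let $A_u$ be the set of neighbours $v$ of $u$ that come after $u$, are still unmarked, and have $r_{uv}>0$. Since $x^u/k$ is a convex combination of cliques, there is a possibly empty clique $K_u\subseteq A_u$ such that
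$$k\sum_{v\in K_u}r_{uv}\ \ge\ \sum_{v\in A_u}x_{uv}r_{uv}.\tag{6}$$
Mark the vertices of $K_u$, and add to $F$ the edges from $u$ to $K_u$.

A vertex is marked at most once, and never after it has been scanned. So $F$ consists of disjoint stars, each spanning a clique. Let $W$ be the final set of marked vertices. An edge $uv\in F$ with $v\in W$ has $p_v\le p_u$ and $r_{uv}>0$, so $w_{uv}=p_v+r_{uv}$. Thus
$$w(F)=p(W)+r(F).$$

We now split $rx$ into two parts. By (5), the edges with an end in $W$ contribute at most $k\,p(W)$. If an edge $uv$ with positive surplus has no end in $W$, and $u$ comes first, then $v\in A_u$. By (6), these edges contribute at most $k\,r(F)$. Hence $rx\le k\,w(F)$.

Summing (5) over $V$ gives $p(V)=2rx/k\le2w(F)$. By Lemma 2.1,
$$wx\le rx+p(V)\le(k+2)\,w(F).\qquad\square$$

Consequently, the gap of a relaxation built from (1)–(2) and local inequalities can be read from its stars.

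**Corollary 2.4.** *For each $u\in V$, let $R_u$ be a closed set with $S_u\subseteq R_u\subseteq[0,1]^{\delta(u)}$. Let $k\ge1$ be the least number such that $R_u\subseteq kS_u$ for all $u$. Then the set $R$ of solutions of (1)–(2) with $x^u\in R_u$ for all $u$ has integrality gap between $k$ and $k+2$.*

*Proof.* The upper bound holds since $R\subseteq Q_k(G)$. For the lower bound, extend $z\in R_u$ by zeros outside $\delta(u)$. The extension satisfies (1)–(2). Its restriction to any other star has at most one nonzero entry, so the extension lies in $R$. If it lies in $tP(G)$, then $z\in tS_u$ by (4). □

For example, consider the *clique inequalities* of [4], namely $x(A)\le1$ for every induced star $A$. They are the clique inequalities of the graphs $H_u$. For them, $k$ is the largest imperfection ratio [10] of a graph $H_u$. If all these graphs are perfect, then $k=1$ by [3], so (1)–(2) and the clique inequalities have gap at most 3.

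We turn to the formulation (1)–(3). Let $\theta(u)$ be the fractional chromatic number of $H_u$. It is the least $t\ge0$ such that the all-ones vector lies in $tS_u$.

**Corollary 2.5.** *Let $\kappa=\max\{1,\ \max_u\theta(u)/2\}$. The integrality gap of (1)–(3) lies between $\kappa$ and $\kappa+2$.*

*Proof.* The vector equal to $1/2$ on $\delta(u)$ and to 0 elsewhere satisfies (1)–(3), since $(|U|-1)/2\le|U|-2$ when $|U|\ge3$. If it lies in $tP(G)$, then $\theta(u)\le2t$. This gives the lower bound.

Now let $x$ satisfy (1)–(3). Taking $U=\{u,v,v'\}$ in (3), we see that $x^u$ lies in the polytope
$$\{z\in[0,1]^{N(u)}:\ z_v+z_{v'}\le1\text{ for each edge }vv'\text{ of }H_u\}.$$
Every vertex $z$ of this polytope is half-integral [13]. Let $I$ and $J$ be the sets where $z$ equals 1 and $1/2$ respectively. No edge of $H_u$ joins a vertex of $I$ to a vertex of $I\cup J$.

Since $2\kappa\ge\theta(u)$, the vector equal to $1/(2\kappa)$ on $J$ is a convex combination of stable subsets of $J$. Adding $I$ to each of them gives a point of $S_u$ that dominates $z/\kappa$. Hence $x\in Q_\kappa(G)$, and Theorem 2.3 applies. □

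The rounding is algorithmic. We use the ellipsoid method and the polynomial algorithm for maximum weight cliques in perfect graphs, both as in [12].

**Corollary 2.6.** *Consider the maximum weight clique-connecting forest problem with nonnegative rational weights.*

(i) *It has a polynomial 3-approximation in the graphs all of whose neighbourhoods induce perfect graphs, and so in perfect graphs.*

(ii) *Let $k\ge1$ be rational. Suppose that a maximum weight clique in each neighbourhood can be approximated within a factor $k$ in polynomial time. Then the problem has a polynomial $(k+2+\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

*Proof.* (i) We can separate over (1)–(2) and over each $S_u$, so we can maximize $wx$ over $Q_1(G)$. Round an optimal $x$ as in Theorem 2.3, taking for $K_u$ a clique of maximum surplus in $A_u$.

(ii) Given any rational $x$ satisfying (1)–(2), run the rounding with $K_u$ supplied by the $k$-approximation. If (6) always holds, we obtain $F$ with $wx\le(k+2)w(F)$. If (6) fails at $u$, then
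$$\sum_{v\in A_u}r_{uv}z_{uv}\le k\sum_{v\in K_u}r_{uv}$$
is valid for all $z\in P(G)$ and is violated by $x$.

Let $w^*$ be the optimum, which we may assume positive, and fix a small rational $\eta>0$. For $b\le w^*/(1+\eta)$, the set $\{z\in P(G):wz\ge b\}$ contains a translate of $\frac\eta{1+\eta}P(G)$. Its volume is therefore at least $(\eta/(1+\eta))^{|E|}/|E|!$. Run the ellipsoid method on this set, cutting with (1)–(2), with $wz\ge b$, or with the inequality above. After polynomially many steps no cut is found, and the rounding returns $F$ with $(k+2)w(F)\ge b$.

Since $\max_ew_e\le w^*\le|V|\max_ew_e$, we can try polynomially many values of $b$ in geometric progression, each for that number of steps. One of them lies in $[w^*/(1+\eta)^2,\ w^*/(1+\eta)]$. □

Conversely, adding a universal vertex turns a weighted clique problem into a weighted clique-connecting forest problem with the same optimum. So in general graphs the two problems have the same approximability, up to the additive term in (ii). The approximation in (i) cannot be replaced by an exact polynomial algorithm unless P = NP.

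**Proposition 2.7.** *The maximum weight problem is NP-hard even in graphs that become complete when one vertex is deleted. These graphs are perfect.*

*Proof.* Let $\mathcal R$ be a family of sets covering a finite set $T$. Take the complete graph on $T\cup\mathcal R\cup\{t_0\}$, and add a vertex $s$ adjacent exactly to $\mathcal R$. This is a split graph, hence perfect. For $A\in\mathcal R$, give weight 4 to $sA$, weight 3 to $t_0A$, and weight 2 to $tA$ for each $t\in A$. All other weights are 0.

The tree of $s$ lies in $\mathcal R\cup\{s\}$. Let $\mathcal R'$ be the part of $\mathcal R$ outside this tree. By Kruskal's algorithm, the best weight for a given $\mathcal R'$ is $4|\mathcal R|-|\mathcal R'|+2\,|\bigcup\mathcal R'|$. This is maximized exactly by the minimum covers of $T$. □

## 3. Tightness

Put $a_k=1-\exp(-1/k)$. Then
$$1+\frac1{a_k}=\frac32+\frac12\coth\frac1{2k}=k+\frac32+\frac1{12k}+O(k^{-3}),$$
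and this is larger than $k+3/2$ because $\coth t>1/t$ for $t>0$.

Call $x\in\mathbb R_+^E$ *ordered* if $V$ has a linear order in which, for every $v$, the entries of $x$ on the edges from $v$ to earlier vertices sum to at most 1. An ordered vector satisfies (1)–(2). We first construct ordered vectors that are far from $P(G)$.

Let $m\ge3$ and $q\ge2$ be integers, and let $\nu\ge m$ be a prime. The *points* are the $M=m\nu$ elements of $\{1,\dots,m\}\times\mathbb Z_\nu$. The *lines* are the $D=\nu^2$ sets
$$\{(i,\alpha+\beta i):1\le i\le m\},\qquad\alpha,\beta\in\mathbb Z_\nu .$$
Each point lies on $\nu$ lines, and two lines share at most one point.

A *labelling* assigns a number $\lambda(u,L)\in\{1,\dots,q\}$ to each point $u$ of each line $L$. Given a set $C$ of points and a map $\varphi:C\to\{1,\dots,q\}$, a line $L$ is *reached* if $\lambda(u,L)=\varphi(u)$ for some $u\in C\cap L$.

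**Lemma 3.1.** *Let $a=1-(1-1/q)^m$ and $\varepsilon>0$. For every large enough prime $\nu$, there is a labelling such that, for all $C$ and $\varphi$, the fraction of reached lines is at most*
$$\min\Bigl\{a,\ \frac mq\cdot\frac{|C|}M\Bigr\}+\varepsilon .$$

*Proof.* Choose the labels independently and uniformly, and fix $C$ and $\varphi$. The lines are reached independently, the line $L$ with probability at most $\min\{a,|C\cap L|/q\}$. The average of $|C\cap L|$ over all lines is $m|C|/M$.

By Hoeffding's inequality, the bound fails with probability at most $\exp(-2\varepsilon^2\nu^2)$. There are only $(q+1)^{m\nu}$ pairs $(C,\varphi)$, so some labelling works for all of them when $\nu$ is large. □

We stack copies of this configuration along a tree.

**Theorem 3.2.** *Let $k\ge1$ and $t<1+1/a_k$. There are a graph $G$ and an ordered vector $x\in Q_k(G)$, which also satisfies (3), such that $x\notin tP(G)$. Hence $\gamma(k)\ge1+1/a_k$.*

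*Proof.* Take $m$ large and $q=\lfloor km\rfloor-1$. As $m\to\infty$, we have $a\to a_k$ and $m/q\to1/k\le1$. So we may assume $m/q\le1+a$. Fix $\varepsilon>0$, a prime $\nu$ with $1/D\le\varepsilon$, and a labelling as in Lemma 3.1.

*The graph.* Take a rooted tree with levels $0,\dots,h$, in which every node above level $h$ has $D$ children, indexed by the lines. Replace each node by a *block*, which is a clique on a copy of the set of points. Write $|B|_{\mathrm{lev}}$ for the level of a block $B$. For every block $B$ with children $B_L$, add the following edges.

- Join each vertex of $B_L$ to the $m$ vertices of $B$ that form the line $L$. These edges are *vertical*.
- Join $B_L$ completely to $B_{L'}$ if $L\cap L'=\{u\}$ and $\lambda(u,L)=\lambda(u,L')$.

*The vector.* Let $x$ be $1/m$ on vertical edges and 0 elsewhere. Ordering the vertices by level shows that $x$ is ordered. In a set $U$ with $|U|\ge3$, the first three vertices send at most $0$, $1/m$ and $2/m$ to earlier vertices of $U$. So $x(E(U))\le|U|-2$, and (3) holds.

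Let $u\in B$. Its vertical neighbours on the preceding level form a clique. Those on the next level split into the $q$ cliques
$$\bigcup\{B_L:\ u\in L,\ \lambda(u,L)=j\},\qquad j=1,\dots,q.$$
Hence $x^u\in\frac{q+1}mS_u\subseteq kS_u$, and $x\in Q_k(G)$.

Give weight $D^{-i}/M$ to the vertical edges between levels $i-1$ and $i$, and weight 0 to all other edges. Level $i$ has $D^iM$ vertices, so $wx=h$.

*The forests.* Let $F$ be clique-connecting. Each tree of $F$ lies in one level or in two consecutive levels, and in the first case it has weight 0. In a tree meeting levels $i-1$ and $i$, call the vertices on level $i-1$ *upper* and those on level $i$ *lower*. The weight of this tree is at most $D^{-i}/M$ times its number of vertices. In this count, the upper vertices of each level contribute at most $1/D$ in total.

Let $f_B$ and $g_B$ be the fractions of lower and upper vertices in the block $B$. Then $f_B+g_B\le1$ and
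$$w(F)\le\frac hD+\sum_BD^{-|B|_{\mathrm{lev}}}f_B.\tag{7}$$

Set $\sigma_B=1$ if $f_B>0$, and $\sigma_B=0$ otherwise. Let $\tau_B$ be the average of $\sigma$ over the children of $B$, with $\tau_B=0$ on level $h$. We claim that
$$\tau_B\le\min\{a,\ (1+a)g_B\}+\varepsilon.\tag{8}$$

Indeed, let $C$ be the set of upper vertices of $B$, and let $u\in C$. The lower vertices in the tree of $u$ lie in blocks $B_L$ with $u\in L$. They are pairwise adjacent, so all these lines have the same label at $u$. Call it $\varphi(u)$. If $\sigma_{B_L}=1$, then some vertex of $B_L$ shares a tree with an upper vertex $u\in C\cap L$, so $L$ is reached. Thus (8) follows from Lemma 3.1.

From (8) we obtain
$$f_B+\frac{\tau_B-\sigma_B}{1+a}\le\frac a{1+a}+\varepsilon.\tag{9}$$
When $\sigma_B=0$, use $f_B=0$ and $\tau_B\le a+\varepsilon$. When $\sigma_B=1$, use $\tau_B\le(1+a)g_B+\varepsilon$ and $f_B+g_B\le1$.

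Multiply (9) by $D^{-|B|_{\mathrm{lev}}}$ and sum over all blocks. The terms in $\tau$ and $\sigma$ cancel, because $\sigma=0$ at the root. With (7), this gives
$$w(F)\le(h+1)\Bigl(\frac a{1+a}+2\varepsilon\Bigr).$$
For $m$ and $h$ large and $\varepsilon$ small, we therefore have $t\,w(F)<h=wx$ for every $F$. □

The next two proofs use random cliques. Given $x\in Q_k(G)$, put $y=x/k$. Choose independently for each vertex $u$ a clique $K_u\subseteq N(u)$ such that
$$\Pr[v\in K_u]=y_{uv}\qquad\text{for } v\in N(u).$$
This is possible because $y^u\in S_u$.

Scan the vertices in some fixed order. When $v$ is scanned, an earlier neighbour $u$ makes an *offer* to $v$ if $u$ is unmarked and $v\in K_u$. The vertex $v$ accepts at most one offer, according to a rule that may use fresh randomness. If it accepts that of $u$, then $v$ is marked and $uv$ is added to $F$.

The resulting $F$ is a clique-connecting star forest. We shall use the following fact repeatedly:

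> (∗) The clique $K_u$ is independent of the pair formed by the status of $u$ (marked or not) and the list of all offers made by vertices before $u$.

It holds because this pair depends only on the cliques of earlier vertices and on the fresh randomness.

First we show that no ordered vector is worse than those of Theorem 3.2.

**Theorem 3.3.** *For $k\ge1$, every ordered vector of $Q_k(G)$ lies in $(1+1/a_k)P(G)$. This factor is best possible.*

*Proof.* Let $c=a_k/(1+a_k)$, and scan the vertices in an order witnessing that $x$ is ordered. We define the rules inductively so that each $v$ accepts the offer of each earlier neighbour $u$ with probability exactly $c\,x_{uv}$. Then $cx\in P(G)$.

Consider a vertex $v$. By induction, each earlier vertex is marked with probability at most $c$. Let $A=\{u_1,\dots,u_d\}$ be any set of earlier neighbours of $v$, listed in order. Put $y_i=y_{u_iv}$ and $s=\sum_ix_{u_iv}\le1$. Let $\pi_i$ be the probability that none of $u_1,\dots,u_i$ makes an offer to $v$. By (∗),
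$$\pi_{i-1}-\pi_i\ge y_i(\pi_{i-1}-c),\qquad\text{that is,}\qquad\pi_i-c\le(1-y_i)(\pi_{i-1}-c).$$
Since $\pi_0=1$, we get $\pi_d-c\le(1-c)\exp(-s/k)$. By concavity,
$$\Pr[v\text{ has an offer from }A]\ge(1-c)\bigl(1-\exp(-s/k)\bigr)\ge(1-c)a_ks=cs.\tag{10}$$

Consider the following transportation problem. Each possible set $Z$ of offers to $v$ has a supply equal to its probability, and may ship to the members of $Z$. Each earlier neighbour $u$ has demand $c\,x_{uv}$. The inequalities (10) are the cut conditions of this problem, so all demands can be met. On seeing $Z$, let $v$ accept $u$ with probability equal to the fraction of the supply of $Z$ that is shipped to $u$. This is the required rule.

The factor is best possible by Theorem 3.2. □

Finally we return to arbitrary vectors. In Theorem 2.3 each edge is charged in full to the prices of both its ends. For large $k$, about half of the charge to the later end can be saved.

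**Theorem 3.4.** *For $k>4$,*
$$\gamma(k)\le k+\frac32+\frac6{k-4}.$$
*Hence $\gamma(k)=k+3/2+\Theta(1/k)$ as $k\to\infty$.*

*Proof.* Let $x\in Q_k(G)$, $w\in\mathbb R^E_+$ and $y=x/k$. We may assume that $x_e=0$ whenever $w_e=0$. After deleting vertices, we may also assume that $x(\delta(v))>0$ for all $v$.

*The prices.* We raise a level $t$ from 0. Each vertex $u$ in the set $T$ of priced vertices has a price $p_u\le t$ and a number $\beta_u\in[0,1]$. For $v\notin T$ define
$$\beta_v(t)=\min\Bigl\{1,\ \sum_{u\in N(v)\cap T}y_{uv}\frac{p_u}t+\sum_{u\in N(v)\setminus T}y_{uv}\Bigr\},$$
$$R_v(t)=\sum_{u\in N(v)\cap T}\Bigl(1+\frac{\beta_u}2\Bigr)y_{uv}(w_{uv}-p_u)^+ +\frac{1+\beta_v(t)}2\sum_{u\in N(v)\setminus T}y_{uv}(w_{uv}-t)^+ .$$
Initially $T=\emptyset$ and $R_v(0)>0$ for all $v$. So all prices will be positive, and there is no division by zero.

We maintain $R_v(t)\ge t$ for all $v\notin T$. The functions $R_v$ are continuous and bounded, so we can raise $t$ until equality holds for some $v$. Then we set $p_v=t$ and $\beta_v=\beta_v(t)$, and add $v$ to $T$.

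For an unpriced neighbour $z$ of $v$, this step leaves $\beta_z(t)$ unchanged. In $R_z(t)$, the coefficient of $y_{vz}(w_{vz}-t)^+$ changes from at most 1 to at least 1. Hence $R_z(t)\ge t$ still holds.

Order the vertices by reversing the order of pricing, and write $u\prec v$ if $u$ comes first. Then $u\prec v$ implies $p_u\ge p_v$. Let $r$ be the surplus for these prices. All sums below run over neighbours. Put
$$\Omega_v=\sum_{u\prec v}y_{uv}r_{uv},\qquad\Omega=\sum_{v\in V}\Omega_v=ry .$$
By construction,
$$\beta_v=\min\Bigl\{1,\ \frac1{p_v}\sum_uy_{uv}\min\{p_u,p_v\}\Bigr\},\tag{11}$$
$$p_v=\sum_{z\succ v}\Bigl(1+\frac{\beta_z}2\Bigr)y_{vz}r_{vz}+\frac{1+\beta_v}2\,\Omega_v.\tag{12}$$

Summing (12) gives $p(V)=\frac32\Omega+\sum_v\beta_v\Omega_v$. Also $\Omega_v\le2p_v$ by (12). So (11) and Lemma 2.1 give
$$\sum_v\beta_v\Omega_v\le2\sum_v\beta_vp_v\le4\sum_{uv\in E}y_{uv}\min\{p_u,p_v\}\le\frac4k\,p(V).$$
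Thus $p(V)\le\frac{3k}{2(k-4)}\Omega$, and Lemma 2.1 yields
$$wx\le k\Omega+p(V)\le\Bigl(k+\frac32+\frac6{k-4}\Bigr)\Omega.$$
It remains to find a clique-connecting forest of weight at least $\Omega$.

*The rounding.* Run the random process in the order $\prec$. Offers of surplus 0 are ignored, and a vertex with at least one other offer accepts one of largest surplus. Let $\ell_v$ be the probability that $v$ is marked. Let $Y_v$ be the surplus it accepts, with $Y_v=0$ if it accepts none. Then
$$\mathbb E\,w(F)=\sum_v\bigl(p_v\ell_v+\mathbb EY_v\bigr).$$
We claim that
$$\mathbb EY_v\ge\Omega_v-\Bigl(1+\frac{\beta_v}2\Bigr)\sum_{u\prec v}y_{uv}r_{uv}\ell_u-\frac{1+\beta_v}2\,\Omega_v\ell_v.\tag{13}$$
When (13) is summed over $v$, the total coefficient of $\ell_v$ on the right is $-p_v$, by (12). So the claim gives $\mathbb E\,w(F)\ge\Omega$.

To prove (13), let $u_1\prec\dots\prec u_d$ be the earlier neighbours of $v$ with positive surplus. Write $y_i=y_{u_iv}$, $r_i=r_{u_iv}$ and $\ell_i=\ell_{u_i}$. Let $X_i$ be the indicator of an offer from $u_i$ to $v$. By (∗), $\mathbb EX_i=y_i(1-\ell_i)$.

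Suppose first that $\beta_v=1$. By (∗) and a union bound, $u_i$ makes the first of these offers with probability at least $y_i(1-\ell_i-\ell_v)$. Since $Y_v$ is at least the surplus of the first offer,
$$\mathbb EY_v\ge\sum_iy_ir_i(1-\ell_i-\ell_v),$$
which implies (13).

Suppose now that $\beta_v<1$. Then $\sum_iy_i\le\beta_v$ by (11). Let $X=\sum_iX_i$. By (∗), the probability that $u_j$ makes an offer which is not the first is at most $y_j\ell_v$. Hence
$$\sum_iy_i(1-\ell_i)=\mathbb EX\le(1+\beta_v)\ell_v.\tag{14}$$
Pairing each offer that is not accepted with the accepted one shows that
$$Y_v\ge\sum_ir_iX_i-\sum_{i<j}\min\{r_i,r_j\}X_iX_j .$$
The cliques are independent, so $\mathbb E[X_iX_j]\le y_iy_j$ for $i\ne j$. Moreover $\min\{r_i,r_j\}\le(1-\ell_i)r_j+\ell_ir_i$. By (14), the expectation of the last sum is therefore at most
$$\frac12\sum_{i,j}y_iy_j\bigl((1-\ell_i)r_j+\ell_ir_i\bigr)\le\frac{1+\beta_v}2\,\Omega_v\ell_v+\frac{\beta_v}2\sum_iy_ir_i\ell_i .$$
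Since $\mathbb E\sum_ir_iX_i=\Omega_v-\sum_iy_ir_i\ell_i$, this proves (13).

The asymptotic statement follows from Theorem 3.2. □

## 4. Conclusion

The forest inequalities and the stable set polytopes of the graphs $H_u$ describe the clique-connecting forest polytope within a factor 3. All its other facets together can improve the bound for a given objective by at most this factor, and on some graphs they improve it by more than 2.58. All our roundings return star forests, so long trees are not needed to achieve these guarantees.

The exact worst case remains open.

**Open problem 1.** Is $\gamma(k)=1+1/(1-\exp(-1/k))$ for every $k\ge1$? In particular, is $\gamma(1)=(2\mathrm e-1)/(\mathrm e-1)$?

By Theorem 3.3, a negative answer would require vectors that are not ordered. By Theorem 3.4, the difference between the two sides is $O(1/k)$.
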